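\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\ty}{\mathrm{ty}}
\newcommand{\der}{\mathit{der}}
\newcommand{\N}{\mathbb{N}}
\begin{document}
\title{Termination analysis of logic programs: deciding constraints that combine total path orders with additive norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Termination proofs for logic programs measure terms either by norms, which
support arithmetic, or by general term orders, which can replace very complex
norms. We show that the two can be used together without losing decidability.
Consider a recursive path order given by a total precedence on a finite
signature, with lexicographic or multiset status. Satisfiability over ground
terms is decidable for Boolean combinations of order constraints, regular type
constraints and Presburger constraints on any number of additive norms, such as
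term-size, list-length and symbol counts. Types and norms must be symmetric in
the arguments of functors with multiset status. It follows that the conditions
which rigid term-acceptability imposes on clauses are decidable, for given
interargument relations and measures in this language.

The relation that order constraints induce on norms need not be definable in
Presburger arithmetic. Our proof turns a solution in a nonstandard model of
arithmetic into ordinary solutions of linear growth. It gives no complexity
bound.
\end{abstract}

\section{Introduction}
A direct termination proof for a logic program has two ingredients: a measure
that decreases along recursive calls, and interargument relations that describe
the successful calls in between. Traditionally both are based on {\em norms},
which map terms to natural numbers~\cite{AP,BCF,DDV}. Serebrenik and De
Schreye~\cite{SD} based them on {\em general term orders\/} instead, and found
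that each choice has its own strength. Their program for repeated derivatives is
handled by a recursive path order, whereas the norm they give for it is
exponential. Their program {\sl conf\/} shortens a list by two and lengthens it
by one, and there the proof rests on arithmetic.

One would therefore like to use both in one proof. The proof obligations are
implications between constraints. These are decidable for path orders with a
total precedence~\cite{Comon,JO,Nieuwenhuis}, and for linear constraints on
term-size~\cite{ZSM}. However, the two kinds of constraints interact.

\begin{example}
\label{ex:mixed}
Consider the functors $\der/1$, $+/2$ and $0$, in decreasing precedence. Let
$\#t$ be the number of occurrences of $\der$ in $t$, and call $\der^k(0)$ a
tower. In the path order, $t<\der^k(0)$ holds exactly if each branch of $t$ has
fewer than $k$ occurrences of $\der$. Now take the clause
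\[p(Y)\leftarrow q(Y,X),\ \mathit{tower}(X),\ r(X,Z),\ p(Z).\]
Suppose we know that $q(Y,X)$ implies $X<Y$, that $\mathit{tower}$ succeeds only
on towers, and that $r(X,Z)$ implies $\#Z<\#X$. Then both $Z<Y$ and $\#Z<\#Y$
follow. To obtain either, one has to pass information between the order and the
norm.
$\hfill\Box$\end{example}

The known procedures for terms with size constraints~\cite{ZSM,HR} and for the
Knuth-Bendix order~\cite{KV} reduce their problems to linear arithmetic. For
path orders, the information to be passed is not linear.

\begin{example}
\label{ex:product}
Require that $X<Y$ and that $Y$ is a tower. Let $a=\#X$, let $b$ be the number
of leaves of $X$, and let $k=\#Y$. The triples that occur are exactly those with
$b,k\geq1$ and
\[a\leq b\cdot(k-1).\]
This set is not definable in Presburger arithmetic, since multiplication is
first-order definable from it.
$\hfill\Box$\end{example}

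Nevertheless, the combination is decidable. Throughout, the signature is finite,
the precedence is total, and norms are additive and compatible with the status,
as made precise in Definition~\ref{def:norm}. In this setting,
\begin{itemize}
\item we prove that satisfiability is decidable for Boolean combinations of path
order constraints, regular types and Presburger constraints on several norms
(Theorem~\ref{thm:main});
\item we conclude that one can decide whether given interargument relations of
this kind are inductive, and whether a given lexicographic combination of
path order and norm measures decreases (Theorem~\ref{thm:lp}).
\end{itemize}

Example~\ref{ex:product} suggests why. If $a$, $b$ and $k$ all grow linearly
with a parameter $N$, the inequality eventually holds for free. This is the idea
behind the decidability of prequadratic Diophantine systems~\cite{GMWK}. We show
that all path order constraints behave in this way. The work lies in separating
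the few branches of a solution that decide the comparisons from the bulk that
only contributes to the norms. To distinguish ``few'' from ``many'' we use the
classical device of a nonstandard model of arithmetic.

The paper is organised as follows. After the preliminaries, we introduce {\em
thin\/} terms, and show that an inequality with a thin left-hand side has a
finite certificate. Next, we show how to make a term thin while keeping an
account of the norm that is lost. These tools give the decision procedure.
Finally, we apply it to term-acceptability and discuss its limits.

\section{Preliminaries}
\subsection{Term ordering}
We fix a finite signature that contains a constant and is totally ordered by a
strict {\em precedence}. Each functor has {\em lexicographic\/} or {\em
multiset\/} status. Terms are ground unless variables are mentioned. Terms that
differ only by permuting arguments of multiset functors are identified. The size
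of $t$ is written $|t|$.

Let $\xi$ and $\eta$ be sequences, each consisting of a functor followed by
terms. We write $\xi\prec\eta$ if they differ at a position present in both, and
$\xi$ has the smaller entry at the first such position.

\begin{definition}(see~\cite{Dershowitz})
\label{def:rpo}
The {\em head\/} $\hd(t)$ of $t=f(t_1,\ldots,t_n)$ is the sequence
$(f,t_1,\ldots,t_n)$, with the arguments in non-increasing order if $f$ has
multiset status. In the {\em recursive path order}, $t<s$ holds if either $t$ is
at most some argument of $s$, or $\hd(t)\prec\hd(s)$ and all arguments of $t$
are less than $s$.
\end{definition}

This is a monotone well-order with the subterm property. Its least element is
the least constant, which we denote by $0$.

\subsection{Norms and constraints}
\begin{definition}
\label{def:norm}
A {\em norm system\/} assigns to each term $t$ a {\em type\/} $\ty(t)$ from a
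finite set and a vector $\|t\|\in\N^d$ of {\em additive norms}. It is given by
finite tables, through the equations
\[\ty(f(t_1,\ldots,t_n))=q_{f,\bar q},\qquad
\|f(t_1,\ldots,t_n)\|={\bf b}_{f,\bar q}+\sum_i A_{f,\bar q,i}\,\|t_i\|.\]
Here $\bar q=(\ty(t_1),\ldots,\ty(t_n))$, ${\bf b}_{f,\bar q}\in\N^d$, and each
$A_{f,\bar q,i}$ is a $0/1$ matrix with at most one $1$ in each row. For a
multiset functor the tables must be invariant under permuting the arguments.
\end{definition}

Thus each norm of a term is a constant plus at most one norm of each argument.
Subject to the symmetry condition, this covers term-size, list-length, symbol
counts, the semi-linear norms of~\cite{BCF}, and the number of $0$s before the
first $1$ in a list. Any regular set of terms, closed under the permutations
above, can be made a union of types without changing the norms: take the product
with its minimal automaton.

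The matrices generate a finite monoid. The {\em matrix\/} of an occurrence $w$
in a term $x$ is the product $A$ of the matrices on the path to it. Replacing
$w$ by a term $w'$ of the same type changes $\|x\|$ by $A(\|w'\|-\|w\|)$.

\begin{definition}
A {\em constraint\/} is a Boolean combination of formulas $s<t$, $s=t$,
$\ty(t)=q$ and $\varphi(\|t_1\|,\ldots,\|t_k\|)$, where the terms may contain
variables and $\varphi$ is a Presburger formula. Variables range over the ground
terms of the signature.
\end{definition}

\subsection{Nonstandard terms}
In Sections~\ref{sec:thin}--\ref{sec:decide}, $M$ is a model of Peano arithmetic
(PA); see~\cite{Kaye}. Terms, contexts and sets of occurrences are those coded
in $M$. A term is {\em standard\/} if its size is an ordinary natural number.
The words ``finite'' and ``infinite'' keep their ordinary meaning. So a coded
set is infinite exactly if its cardinality in $M$ is nonstandard. We use the
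following facts.
\begin{itemize}
\item The path order is a total, monotone order with the subterm property in
$M$, as these properties are proved by induction on size. We use
well-foundedness only for standard terms.
\item {\em Overspill.} If $M$ is nonstandard, a definable property of all
standard numbers also holds for some nonstandard number.
\item A Presburger sentence has the same truth value in $M$ as in $\N$. A
Presburger formula defines a finite union of linear sets~\cite{GS}.
\item The letter counts of the words accepted by a finite automaton are defined
by a Presburger formula~\cite{Parikh}. The proof is elementary, and the same
formula works in $M$.
\end{itemize}

\section{Thin terms}
\label{sec:thin}
In this section and the next, we fix a set of {\em low\/} terms that is
definable in $M$ and closed downwards under $<$. The other terms are {\em high}.
A {\em foot\/} is a high term whose arguments are all low. Every high term
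contains a foot. We will not look inside low terms; they are left to an
induction hypothesis.

\subsection{Frames}
A {\em letter\/} is a context $f(t_1,\ldots,t_{j-1},\Box,t_{j+1},\ldots,t_n)$,
and the $t_i$ are its {\em side terms}. Its {\em label\/} is
$(f,t_1,\ldots,t_{j-1})$ if $f$ is lexicographic, and $(f)$ otherwise. The label
of a letter $L$ is a prefix of $\hd(L[t])$ for every $t$. A label $\Lambda'$ is
{\em below\/} $\Lambda$ if $\Lambda'\prec\Lambda$ or $\Lambda$ is a proper
prefix of $\Lambda'$. This orders the labels totally.

A context with one hole, or a path in a term, is a {\em word\/} of letters. We
write the outermost letter first.

\begin{definition}
A {\em frame\/} is a finite set $G$ of terms in which each high member $g$ is
presented in one of two ways:
\begin{itemize}
\item as a {\em node\/} $g=f(g_1,\ldots,g_n)$, with all $g_i\in G$;
\item as a {\em stem\/} $g=W_g[e_g]$, where $e_g\in G$ is high, $W_g$ is a
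non-empty word, and each side term of $W_g$ belongs to $G$ and is a subterm of
$e_g$.
\end{itemize}
The {\em intermediate terms\/} $V[e_g]$, for $V$ a proper non-empty suffix of
$W_g$, must lie outside $G$ and belong to one stem only. A term is {\em thin\/}
if it belongs to some frame.
\end{definition}

\begin{example}
Let only $0$ be low, and let $\nu$ and $n$ be nonstandard. Then
$(\der^\nu(0)+\Box)^n[0]$ is thin. The complete binary tree of height $n$ is not.
$\hfill\Box$\end{example}

Each high subterm of a member is a member or an intermediate term. By splitting
stems we can make any finitely many such subterms into members, presented as
nodes. We call this {\em refining\/} the frame. A path from a member to a high
occurrence meets each member at most once. Hence it consists of finitely many
pieces of stems and single letters. In particular, it has finitely many distinct
side terms, all of them thin.

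\begin{lemma}
\label{lem:frame}
A frame $G$ can be extended to contain any low term, any $f(g_1,\ldots,g_n)$
with $g_i\in G$, and any $W[e]$ such that $e$ and the side terms of $W$ are in
$G$. In the last case, the stems that are added use only letters of $W$.
Finitely many thin terms lie in a common frame.
\end{lemma}
\begin{proof}
A low term is simply added. A new high term $f(g_1,\ldots,g_n)$ is obtained by
splitting a stem if it is intermediate, and is added as a node otherwise.

Cut $W$ at the innermost occurrence of each distinct letter, and at the letter
where the term first becomes high. Work from the inside, adding these finitely
many letters as above. Consider a remaining piece $V$, applied to a member $e'$.
Either $V[e']$ is low, or $e'$ is high and contains the side terms of $V$. In
the second case take the longest suffix $V'$ of $V$ such that $V'[e']$ is a
member or an intermediate term. Make it a member, and add the rest of $V$, if
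any, as a stem.

For the last claim, add the members of one frame to another in order of size.
\qed\end{proof}

\subsection{Certificates}
The {\em reasons\/} for $\xi\prec\eta$ are the following inequalities. If the
functors differ, there are none. Otherwise let $k$ be the first position of
difference. The reason is $\xi_k<\eta_k$. For two heads of a multiset functor,
we take all the inequalities $\xi_i<\eta_k$ with $i\geq k$.

\begin{definition}
A {\em certificate\/} is a finite tree of true inequalities, in which each
$t<s$ is obtained by one of the following rules. In (R3) and (R4), $e$ is high
and $W$ is a non-empty word with finitely many distinct letters.
\begin{description}
\item[(R0)] $t$ is low, and $s$ is low or a foot. There are no premises.
\item[(R1)] $s=C[s']$, with $C$ non-empty and $s'$ high. Either $t=s'$, or there
is the premise $t<s'$.
\item[(R2)] $t$ is high and $\hd(t)\prec\hd(s)$. The premises are the reasons,
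and $t_i<s$ for each argument $t_i$ of $t$.
\item[(R3)] $t=W[e]$, and each label of $W$ is $\prec\hd(s)$. The premises are
the reasons, $e<s$, and $c<s$ for each side term $c$ of $W$.
\item[(R4)] $t=W[e]$ and $s=C[s']$. The innermost letter of $W$ has label
$\Lambda$, each label of $W$ is equal to or below $\Lambda$, and $C$ has at
least as many letters labelled $\Lambda$ as $W$. The premises are the reasons
for those labels of $W$ that are $\prec\Lambda$, $e<s'$, and $c<s'$ for each
side term $c$ of $W$.
\end{description}
\end{definition}

In (R1)--(R4) the premises imply the conclusion, regardless of which terms are
high. This is clear for (R1) and (R2), and follows by induction along $W$ for
(R3).

For (R4), let $s_1,s_2,\ldots$ be the subterms of $s$ at the $\Lambda$-letters
of $C$, counted from the inside. Let $s_k'\geq s'$ be the term in the hole of
the $k$th of these letters. We show by induction that $V[e]<s_k$ for each
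non-empty suffix $V$ of $W$ with $k$ letters labelled $\Lambda$. If the first
letter of $V$ has label $\Lambda$, then all arguments of $V[e]$ are less than
$s'_k$. Otherwise its label is $\prec\Lambda$, or extends $\Lambda$ by a side
term, which is less than $s'_k$. In each case $\hd(V[e])\prec\hd(s_k)$, and the
arguments of $V[e]$ are less than $s_k$.

\begin{lemma}
\label{lem:cert}
If $t$ is thin and $t<s$, then $t<s$ has a certificate.
\end{lemma}
\begin{proof}
Call $t$ {\em good for\/} $s$ if $t<r$ has a certificate for every subterm $r>t$
of $s$. Call it {\em good\/} if it is good for all $s$. Low terms are good, by
(R0) and (R1). By induction over a frame, it suffices to prove two claims.

(i) {\em A high term $t$ whose arguments are good for $s$ is good for $s$.}
Given $r>t$, take a subterm $r'\geq t$ of $r$ of least size. If $r'=t$, use
(R1). Otherwise $\hd(t)\prec\hd(r')$. Use (R2), followed by (R1) if $r'\neq r$.

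(ii) {\em Let $e$ be high and good for $s$. Let $W$ have finitely many distinct
letters, with good side terms. Then $W[e]$ is good for $s$.} We use induction on
the number of distinct letters, for all $e$ and $s$. The empty word is trivial.
Let $LV$ be the shortest suffix of $W$ that contains all its letters. Since $L$
does not occur in $V$, the term $LV[e]$ is good for $s$ by induction and (i).
Taking it as the new $e$, we may assume that $e$ exceeds all side terms.
Replacing $s$ by a subterm, we may assume $W[e]<s$, and need only certify this
inequality.

Let $\Lambda$ be the greatest label in $W$. Write
$W=V_nL_n\cdots V_1L_1V_0$, where $L_1,\ldots,L_n$ are the letters labelled
$\Lambda$. Put $e_0=V_0[e]$ and $e_k=V_kL_k[e_{k-1}]$. Take the least $k$ for
which $s=C[s']$ with $s'>e_k$ and with at least $n-k$ letters labelled $\Lambda$
in $C$. It exists, since the condition is definable and holds for $k=n$. By (R4)
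or (R1), it suffices to certify $e_k<s'$. For $k=0$ the induction hypothesis
does this.

Let $k>0$ and $g=L_k[e_{k-1}]$. By the induction hypothesis for $V_k$, it
suffices to show that $g$ is good for $s'$. As in (i), we need only certify
$g<r'$ for subterms $r'>g$ of $s'$ with $\hd(g)\prec\hd(r')$. There are two
cases.
\begin{itemize}
\item $\Lambda\prec\hd(r')$. Then all labels of $W$ are $\prec\hd(r')$. Apply
(R3), writing $g$ as a suffix of $W$ applied to $e$.
\item $\Lambda$ is a prefix of $\hd(r')$. Let $y$ be the next entry of
$\hd(r')$. The corresponding entry of $\hd(g)$ is $e_{k-1}$, so $y\geq e_{k-1}$.
The path from $s$ to $y$ has at least $n-k+1$ letters labelled $\Lambda$. Hence
$y=e_{k-1}$, by the minimality of $k$. Apply (R2). The premise $e_{k-1}<r'$
follows by (R1), and all other premises have a side term on the left.\qed
\end{itemize}
\end{proof}

\section{Making a term thin}
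\label{sec:prune}
Replacing subterms by smaller ones preserves all upper bounds on a term. We
first identify what has to be kept to preserve a lower bound. Then we deal with
the norms.

\subsection{Supports}
\begin{definition}
A {\em spine\/} of a high term $x$ is a non-empty finite union of paths from the
root to feet. A {\em twig\/} is an occurrence off the spine whose parent is on
it. A {\em support\/} is a spine together with a set of {\em frozen\/} twigs.
This set must include the arguments of the feet on the spine, and its members
must take finitely many values, all thin. The other twigs are {\em loose}. A
{\em filling\/} is a result of replacing the loose twigs by arbitrary terms.
\end{definition}

In a filling, the subterms on the spine remain high. A filling that uses
finitely many distinct thin terms is thin, by Lemma~\ref{lem:frame}.

Two supports can be {\em merged}. Take the union of the spines, and freeze each
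twig that lies within a frozen twig of either support. Only finitely many thin
values arise, since a path in a thin term has finitely many side terms. Each
filling of the result is a filling of both supports.

\begin{lemma}
\label{lem:support}
Let $t$ be thin, $s$ high and $t\leq s$. Then $s$ has a support such that every
filling $s^*$ satisfies $t\leq s^*$, and $t<s^*$ if $t<s$.
\end{lemma}
\begin{proof}
If $t=s$, take any spine and freeze all twigs. Otherwise take a certificate.
Disregard the reasons in (R4) and their subtrees, as they concern only subterms
of $t$. Each remaining right-hand side is an occurrence in $s$. Choose a spine
through the high ones, and through the occurrences $s'=t$ in (R1). Call the
following occurrences protected:
\begin{itemize}
\item the right-hand sides of (R0), and the occurrences $s'=t$ in (R1);
\item in (R2) and (R3), the entries of the right-hand head that precede the
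first difference;
\item in (R4), the entries of $\Lambda$ in the $\Lambda$-letters of $C$.
\end{itemize}
They take finitely many values, all thin, and all but finitely many of them are
twigs. Freeze the twigs within protected occurrences, and the arguments of the
feet on the spine. A filling changes no protected occurrence. So, by induction
over the certificate, each rule still applies to the new right-hand sides.
\qed\end{proof}

\subsection{Accounting for the norms}
Let $\lambda$ be a standard term, or a symbol $\infty$ above all terms. The {\em
$\lambda$-profile\/} of an occurrence in $x$ consists of its type, its matrix,
and the outcomes of comparing it with the subterms of $\lambda$. There are
finitely many profiles. By Definition~\ref{def:rpo}, the outcomes are computed
by a finite bottom-up automaton.

A {\em pump\/} $K$ is a context between two distinct nested occurrences with the
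same profile, taken together with that profile. It can be deleted, or inserted
at any occurrence with that profile, without changing any other profile. An
insertion adds a fixed vector $\delta_K\in\N^d$ to $\|x\|$ if $K$ is standard.

We recall the usual argument for Parikh's theorem. Suppose there are $p$
profiles. A sufficiently big term has a subterm of bounded size in which one
profile occurs $p+2$ times on a branch. One of the $p+1$ pumps in between can be
deleted without losing any profile. So, by deleting pumps of bounded size, any
occurrence $w$ is reduced to a {\em base}. This is a term $\leq w$ of bounded
size, with the same profile as $w$ and containing the same profiles. The bounds
are standard.

\begin{definition}
A {\em ladder\/} with {\em increment\/} $\delta$ is a sequence $c_k=D[K^k[e]]$,
$k\in M$, with $D$, $K$ and $e$ standard and $K$ non-empty, such that all $c_k$
have the same type and $\|c_k\|=\|c_0\|+k\delta$.
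\end{definition}

The members of a ladder are thin and strictly increasing. None of their subterms
has two nonstandard arguments.

\begin{lemma}
\label{lem:scheme}
Each nonstandard term $c$ has a {\em scheme}. This is a non-empty finite list of
ladders $(c^i_k)_k$ of the type of $c$, with a common first member $c_0$ and
increments $\delta_i$, together with numbers $n_i\in M$ and a nonstandard $\nu$,
such that
\[c^i_\nu\leq c\ \mbox{ for all $i$},\qquad \|c\|=\|c_0\|+\sum_i n_i\delta_i.\]
\end{lemma}
\begin{proof}
Let $\lambda$ be the least standard term above $c$, or $\infty$ if there is
none. Reduce $c$ to a base $c_0$, deleting $n_i>0$ copies of the pump $K_i$. Let
$c^i_k$ be $c_0$ with $k$ copies of $K_i$ inserted at one place. For standard
$k$ this is a standard term below $\lambda$, hence below $c$. Overspill gives
$\nu$.
\qed\end{proof}

The next lemma makes a term thin. The lost norm is charged to infinite sets of
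twigs, over which it can later be spread in bounded portions.

\begin{lemma}
\label{lem:prune}
Any support of a high term $x$ can be enlarged, within its loose twigs, so that
the following data exist.
\begin{itemize}
\item Finitely many disjoint infinite sets $F$ of loose twigs, called {\em
families}. The members of $F$ hang from one path and have the same matrix $A_F$.
\item For each $F$, a ladder $(c^F_k)$ with increment $\delta_F$, and a
nonstandard number $\mu_F$.
\item For each other loose twig, a replacement from a finite set of standard
terms.
\end{itemize}
Given any numbers $\nu_F\leq\mu_F$, let $x^+$ be the filling with $c^F_{\nu_F}$
at the members of $F$ and the given replacements elsewhere. Then each loose twig
is replaced by a term of the same type that is not greater, and
\begin{equation}
\label{eq:debt}
\|x\|=\|x^+\|+\sum_F n_FA_F\delta_F\qquad\mbox{for some $n_F\in M$.}
\end{equation}
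\end{lemma}
\begin{proof}
By well-founded induction on $\lambda$, we show how to treat a set $\cal W$ of
loose twigs that are all less than $\lambda$, changing nothing outside them. We
start with $\lambda=\infty$. For $\lambda=0$ the set is empty. Otherwise, call a
term {\em large\/} if it exceeds all standard terms below $\lambda$.

For a $\lambda$-profile $r$ and a term $c<\lambda$, consider the occurrences
within members of $\cal W$ that have a high parent, exceed $c$, and contain the
profile $r$. Let $h(r,c)$ be the number of innermost ones. This is also the
greatest number of pairwise disjoint ones, so it does not increase with $c$.
Call $r$ {\em abundant\/} if $h(r,c)$ is nonstandard for all standard
$c<\lambda$.

Let $r$ be abundant. For standard $k\geq1$ we have $h(r,c)\geq k$ for all
$c<\lambda$ of size at most $k$. By overspill, there is an infinite coded set of
disjoint large occurrences as above. Mark them. Walk down from the root, always
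to a child with the most marks, as long as that child has at least two. A step
divides the number of marks by at most the maximal arity. So infinitely many
subterms hanging from this path contain a mark. If the path leaves the spine, it
ends at a high occurrence within a member of $\cal W$. Then prolong it to a foot
and add it to the spine.

Next, fix a standard $c<\lambda$ such that $h(r,c)$ is standard for all
non-abundant $r$. Add paths so that each of the finitely many innermost
occurrences counted by these numbers is on the spine if it is high, and is a
frozen twig if it is low. Freeze the arguments of all new feet.

Consider the loose twigs that now lie within members of $\cal W$. Those greater
than $c$ contain only abundant profiles. Replace them by their bases, and let
$n_K$ be the total number of deleted copies of the pump $K$. For each $K$ with
$n_K>0$, the profile of $K$ is abundant. So we can choose an infinite set of
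large twigs that contain this profile, hang from one path, and have the same
matrix and the same base. Choose these sets disjoint. Inserting a standard number
of copies of $K$ in that base gives a standard term below $\lambda$, hence below
all the chosen twigs.

If $n_K$ is standard, insert $n_K$ copies at one of the chosen twigs. Otherwise
take a standard $p\geq1$ such that the matrix of $K^p$ is idempotent. Write
$n_K=pn+p_0$ with $p_0<p$, and insert $p_0$ copies at one chosen twig. Let
$c^F_k$ be the base with $p(k+1)$ copies inserted. By idempotence this is a
ladder, and $A_F\delta_F=p\,\delta_K$. By overspill there is a nonstandard
$\mu_F$, smaller than the number of chosen twigs, such that $c^F_{\mu_F}$ is
below all of them and $\mu_F(\mu_F+1)\leq n$. Let $F$ consist of $\mu_F$ of the
remaining chosen twigs. Then $n_F=n-\mu_F(\nu_F+1)$ accounts for $K$ in
(\ref{eq:debt}).

Finally, freeze the twigs equal to $c$, and apply the induction hypothesis to
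those less than $c$.
\qed\end{proof}

\section{Deciding the constraints}
\label{sec:decide}
We record a solution by listing the values of its subterms in order, as in the
simple systems of Comon~\cite{Comon}.

\begin{definition}
A {\em diagram\/} is a finite set $S$ of terms of $M$, each declared {\em
free\/} or {\em composed}. The term $0$ must be a composed member, and the
arguments of composed members must belong to $S$. A {\em realisation\/} is a
strictly increasing, type-preserving map $\rho$ from $S$ to standard terms, with
$\rho(f(t_1,\ldots,t_n))=f(\rho(t_1),\ldots,\rho(t_n))$ for composed members.
\end{definition}

It suffices to check that $\rho$ is increasing on pairs with a free member.
Indeed, Definition~\ref{def:rpo} reduces the comparison of two composed members
to pairs whose positions in the chain $S$ have a smaller sum. Note also that,
given the types, the norms of all members are affine functions of the norms of
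the free ones, with non-negative coefficients.

\begin{proposition}
\label{prop:transfer}
Let $S$ be a diagram and ${\bf n}$ a tuple of numbers in $M$. For any norm
system, let ${\bf p}$ list the norms of the free members, followed by ${\bf n}$.
Let $\varphi$ be a Presburger formula that is true of ${\bf p}$. Then for all
large $N\in\N$ there are realisations $\rho_N$ and standard tuples ${\bf n}_N$
such that the corresponding lists ${\bf p}_N$ satisfy $\varphi$. Moreover, each
coordinate of ${\bf p}_N$ equals that of ${\bf p}$ if the latter is standard,
and is $\Theta(N)$ otherwise.
\end{proposition}
\begin{proof}
We may assume that size is one of the norms. If there is no free member, all
members are standard. Then ${\bf n}={\bf d}_0+\sum_i k_i{\bf d}_i$ lies in a
linear set on which $\varphi$ holds. Replace the nonstandard $k_i$ by $N$.

Otherwise, let $\hat x$ be the greatest free member. Call a composed member {\em
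enclosed\/} if it is less than $\hat x$, and a {\em bound\/} if it is greater.
The {\em rank\/} of $S$ is the pair consisting of the number of enclosed members
and the total number of non-zero arguments of bounds. We use lexicographic
induction on the rank, for all norm systems at once. A bound with an argument
$\geq\hat x$ is automatically mapped above $\rho(\hat x)$. We discard these
bounds, so that all arguments of bounds are less than $\hat x$.

\medskip\noindent{\em Step 1: choosing the low terms.}
Let $\alpha$ be the greatest enclosed member. If no bound has a non-zero
argument, let the low terms be those $\leq\alpha$.

Otherwise let $u$ be the least bound with a non-zero argument. Let $l$ be its
last non-zero argument if its functor is lexicographic, and its greatest argument
if not. Let $\Lambda$ be the label of the letter obtained by removing $l$ from
$u$. Let $L$ be the letter with label $\Lambda$ whose remaining side terms are
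$0$, and put $\tau=L[0]$. Then $L[l]\leq u$, and $\tau$ has fewer non-zero
arguments than $u$. Each argument of $u$ is an entry of $\Lambda$ or is at most
$l$.

Call a term $w$ {\em dominant\/} if $\Lambda\prec\hd(w)$. For any other $w$,
either $\hd(w)\prec\Lambda$ or $\Lambda$ is a prefix of $\hd(w)$. Let $\beta$ be
the greatest among $\tau$ and the dominant subterms of $\hat x$. Declare $t$ low
if
\[t\leq\alpha,\qquad\mbox{or}\qquad t<\beta,\qquad\mbox{or}\qquad
t=\beta\neq\tau.\]
The side terms of $L$ are less than $\tau$, so they are low.

Each subterm $t$ of $\hat x$ satisfies $t<L^{|t|}[\beta]$. Indeed, a dominant
$t$ is at most $\beta$. For any other $t$ the arguments are less than
$y=L^{|t|-1}[\beta]$ by induction, and so $\hd(t)\prec\hd(L[y])$. On the other
hand, a high dominant term exceeds $\beta$, and hence every $L^n[\beta]$, by
induction on $n$. Thus
\begin{equation}
\label{eq:dominant}
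\mbox{every high dominant term exceeds $\hat x$.}
\end{equation}

The term $\hat x$ is not dominant, for otherwise it would exceed $u$. So if
$\hat x$ is low, then $\hat x<\tau$. In that case replace $u$ by the composed
member $\tau$. This lowers the rank, and $\rho(\hat x)<\rho(\tau)$ implies
$\rho(\hat x)<\rho(u)$ by monotonicity. We are then done.

We may therefore assume that the high members of $S$ are the bounds and free
terms $x_1<\ldots<x_m=\hat x$.

\medskip\noindent{\em Step 2: making the $x_k$ thin.}
The support of $x_k$ depends on the thin version of $x_{k-1}$. The supports of
the arguments of $u$ depend on the thin version of $x_m$. We break this cycle
with a thin separating term.

Suppose that $u$ exists and $l$ is high. Take $h$ with
$L^h[\beta]\leq l<L^{h+1}[\beta]$, and put $v=L^{h+1}[\beta]$. Then $v$ is thin
and $l<v\leq L[l]\leq u$. Let $r$ be the greatest index with $x_r<v$. The high
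arguments of $u$ are among $x_1,\ldots,x_r$. In all other cases put $r=0$.

Treat the terms in the order $x_{r+1},\ldots,x_m,x_1,\ldots,x_r$. For each
$x_k$, choose a support, apply Lemma~\ref{lem:prune}, and let $x_k^*\leq x_k$ be
the thin filling with all $\nu_F=\mu_F$. By Lemma~\ref{lem:support} and merging,
we choose the supports so that fillings preserve the following inequalities:
\begin{itemize}
\item $x_{k-1}^*<x_k$, for $k\neq1,r+1$;
\item $v\leq x_{r+1}$ and $x_m^*<u$, if $0<r<m$;
\item $v\leq u$, if $r=m$.
\end{itemize}
Here a support of $u$ is enlarged to pass through all its high arguments, and is
then restricted to them. In the chosen order, each left-hand side is available
when it is needed.

Take a frame $G_0$ containing all frozen twigs and standard replacements. Choose
nonstandard $\nu_F\leq\mu_F$ so that the terms $c_F=c^F_{\nu_F}$ are pairwise
distinct and outside $G_0$. Let $x_k^+\leq x_k^*$ be the resulting fillings. For
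a bound $s$, obtain $s^+$ by replacing each high argument $x_k$ by $x_k^+$. With
$a$ the greatest low member of $S$, we claim that
\begin{equation}
\label{eq:chain}
a<x_1^+<\ldots<x_m^+<s^+\qquad\mbox{for every bound $s$.}
\end{equation}
Fillings are high, and $x_r^+\leq x_r<v$ if $r>0$. Together with the preserved
inequalities, this gives the chain up to $x_m^+$, and $x_m^+<u^+$ if $r>0$. If
all arguments of $s$ are low, then $s^+=s>x_m\geq x_m^+$. This covers $u$ when
$r=0$.

Any remaining bound $s$ is greater than $u$, so $\hd(u)\prec\hd(s)$. If $s$ is
dominant, then so is $s^+$, as the entries of $\Lambda$ are low, and
(\ref{eq:dominant}) applies. Otherwise $\hd(s)$ consists of $\Lambda$, an entry
$\geq l$, and further entries. Replacing the $x_k$ by the $x_k^+$ preserves the
order among all these arguments. Hence $\hd(u^+)\prec\hd(s^+)$, and the
arguments of $u^+$ are less than $s^+$. So $u^+<s^+$, which proves
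(\ref{eq:chain}).

We also need a uniqueness property.
\begin{quote}
(U) Let $w$ be a subterm on the path of a family $F$, with infinitely many
members of $F$ below it. Then $w$ occurs only once in $x_1^+,\ldots,x_m^+$
together.
\end{quote}
Indeed, any occurrence of $w$ contains a path through high terms with infinitely
many letters that have the side term $c_F$. Within a twig, a path has only
finitely many such letters, because the twig is in $G_0$ or on a ladder. On a
spine, all but finitely many side terms are twigs, and the only twigs equal to
$c_F$ are the members of $F$. So the occurrence lies on the path of $F$, where
$w$ occurs once.

\medskip\noindent{\em Step 3: fixing a frame.}
Take a frame of subterms of the $x_k^+$ that contains all $x_k^+$. Add the low
members of $S$, and add the $s^+$ as nodes. For each nonstandard side term $c$
of a stem, fix a scheme by Lemma~\ref{lem:scheme}. For $c=c_F$ use the single
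ladder of $F$, with $\nu=n_1=\nu_F$. Add the terms $c^i_\nu$ of these schemes.
The stems that this adds have only standard side terms.

Fix certificates for the inequalities in (\ref{eq:chain}), and for $c^i_\nu<c$
whenever these two terms differ. Refine the frame and add low terms, so that:
\begin{itemize}
\item both sides of each inequality in the certificates are members;
\item both sides in (R2), the high right-hand sides in (R0) and (R3), and the
subterm at the innermost letter of $W$ in (R4) are nodes;
\item each path $W$ or $C$ in a certificate consists of whole stems and of
single letters at nodes.
\end{itemize}
Call the result $G$. Its high members other than the $s^+$ are at most $\hat x$.

Refine the types, without changing the norms, so that they recognise each
standard member of $G$ and each ladder in the schemes. We call the new types
{\em fine}.

\medskip\noindent{\em Step 4: describing the stems by numbers.}
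In a stem $g$, decorate each letter with the fine type of the term in its hole
and with the matrix of the path from $g$ to the letter. Consider the non-empty
words over these decorated letters that are consistent at adjacent letters,
start with the identity matrix, have the same total matrix as $W_g$, and lead
from the fine type of $e_g$ to that of $g$. They form a regular language
${\cal L}_g$, which contains $W_g$. Let $y_{g,\ell}$ count the decorated letter
$\ell$ in $W_g$. The counting condition of each use of (R4) is a linear
inequality in these numbers, with standard coefficients.

Call a letter {\em heavy\/} if it has a nonstandard side term. For heavy $\ell$,
choose a {\em standard\/} number $z_{g,\ell}$, equal to $y_{g,\ell}$ if that is
standard. We require the $z_{g,\ell}$ to satisfy the counting conditions for
those labels that have a nonstandard entry. This is possible, because the
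$y_{g,\ell}$ solve this finite linear system in $M$.

Now suppose that $\rho$ is given on the low members of $G$ and preserves fine
types. We extend it to $G$ in order of size. At a node, apply the functor to the
images of the arguments. At a stem $g$, take a standard word in ${\cal L}_g$,
change its side terms as follows, and apply it to $\rho(e_g)$.
\begin{itemize}
\item Standard side terms are kept.
\item In $z_{g,\ell}$ occurrences of each heavy letter $\ell$, each nonstandard
side term $c$ becomes $\rho(c)$.
\item The other occurrences of $\ell$ are {\em relaxed}. There, each nonstandard
side term becomes some standard member $c^i_k$ of a ladder in its scheme.
\end{itemize}
This preserves the original types. It also preserves the fine types of standard
members and of subterms of the $c^i_\nu$. Indeed, these involve no heavy
letters, since a heavy letter in a stem yields a subterm with two nonstandard
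arguments. So $\rho$ fixes the standard members, and $\rho(c^i_\nu)$ lies on the
same ladder as $c^i_\nu$.

For heavy $\ell$ with $y_{g,\ell}$ nonstandard, let $\sigma_{g,\ell,j,i}$ be the
sum of the indices $k$ used with ladder $i$ at side position $j$. Then
$\|\rho(g)\|$ is an affine function $\Phi_g$ of the letter counts, the sums
$\sigma$ and the norms of the images of low members. No products of unknowns
occur, because the $z_{g,\ell}$ are constants. All coefficients are standard,
and those of the unknowns are non-negative.

Give the unknowns the following values in $M$: the actual counts $y_{g,\ell}$,
the actual norms of the low members, and
$\sigma_{g,\ell,j,i}=(y_{g,\ell}-z_{g,\ell})\,n_i$, with $n_i$ from the scheme
of the side term. Then $\Phi_g=\|g\|$ for all $g$.

We now restore the norm lost in Step 2. Let $F$ be a family in $x_k^+$.
Infinitely many of its members hang from one stem $g$, at the same $\ell$ and
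$j$. By (U), $g$ occurs exactly once in $x_1^+,\ldots,x_m^+$. That occurrence is
not within a side term of a stem, since such a side term occurs at least twice.
So increasing $\sigma_{g,\ell,j,1}$ by $n_F$ adds $n_FA_F\delta_F$ to
$\Phi_{x_k^+}$, and leaves the other $\Phi_{x_{k'}^+}$ unchanged. Do this for
all $F$. By (\ref{eq:debt}), the new values give
\begin{equation}
\label{eq:restored}
\Phi_{x_k^+}=\|x_k\|\qquad(1\leq k\leq m).
\end{equation}

\medskip\noindent{\em Step 5: a diagram of smaller rank.}
Let $S'$ contain the low members of $G$. Such a member is composed if it is a
composed member of $S$, and free otherwise. Add further composed members as
follows.
\begin{description}
\item[(A)] If $u$ does not exist or $\alpha\geq\beta$, add all feet in $G$.
\item[(B)] Otherwise, add the bounds other than $u$ whose arguments are all low.
Also add $\tau$ if $\beta=\tau$.
\end{description}
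In case (A) all free members of $S'$ are less than $\alpha$, so there are fewer
enclosed members. In case (B) no new member is enclosed. If all old ones remain
enclosed, the bounds have fewer non-zero arguments in total. So $S'$ has smaller
rank, or no free member at all.

Extend a realisation $\rho$ of $S'$ to $G$ as in Step 4. We claim that
$\rho(t)<\rho(w)$ for every low $t\in G$ and every foot $w\in G$. Feet are
nodes, so this is clear if $w\in S'$. That covers case (A). In case (B) it
covers dominant $w$: by (\ref{eq:dominant}) such a foot is a bound, and it is
not $u$. Let $w$ be non-dominant.
\begin{itemize}
\item If $\beta\neq\tau$, then $\beta$ is dominant and is the greatest low term.
As $\hd(w)\prec\hd(\beta)$ and $w>\beta$, the term $\beta$ is an argument of
$w$. Hence $\rho(t)\leq\rho(\beta)<\rho(w)$.
\item If $\beta=\tau$, then $w\geq\tau$ and the arguments of $w$ are less than
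$\tau$. So $\Lambda$ is a prefix of $\hd(w)$, and
$\rho(t)<\rho(\tau)\leq\rho(w)$ by monotonicity.
\end{itemize}
Thus $\rho$ preserves all uses of (R0).

\medskip\noindent{\em Step 6: the realisations.}
Apply the proposition to $S'$, with the fine types and the additional numbers
${\bf n}$, $y$ and $\sigma$. Use the Presburger formula stating that:
\begin{itemize}
\item for each stem $g$, the $y_{g,\ell}$ are the letter counts of a word in
${\cal L}_g$;
\item the counting conditions hold for the labels whose entries are standard;
\item $\varphi$ holds, with $\Phi_{x_k^+}$ in place of $\|x_k\|$.
\end{itemize}
By (\ref{eq:restored}), it is true of the values from Step 4. We obtain $\rho_N$
on the low members, and standard values of the unknowns. Choose words with these
letter counts. A heavy letter with standard $y_{g,\ell}$ has no relaxed
occurrences. Any other heavy letter has $\Theta(N)$ of them, while each sum
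$\sigma$ is $O(N)$. At each side position, divide the relaxed occurrences evenly
among the ladders, and spread each sum evenly. Then {\em all indices $k$ are
bounded by a constant independent of $N$.} This defines $\rho_N$ on $G$.

A coordinate of $\Phi_g$ with a standard value in $M$ depends only on standard
unknowns, and so keeps its value. Any other coordinate is $\Theta(N)$. This
gives the claims about $\varphi$ and about growth. It also shows that the size
of $\rho_N(c^i_\nu)$ tends to infinity. So, for large $N$, this term exceeds all
members $c^i_k$ used in relaxed letters.

It remains to check the order. Write $\rho=\rho_N$. Consider one of our
certificates, for $t<s$. Assume that, in the stems within $t$ and $s$, each
relaxed side term $c$ was replaced by a term less than $\rho(c)$. We show by
induction over the certificate that $\rho$ preserves its inequalities.

Rule (R0) was treated in Step 5. Rules (R1) and (R2) apply to the images by the
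choice of $G$. In (R3) and (R4), each side term $c$ of $W$ is replaced by a term
$\leq\rho(c)$. So the bounds on side terms persist, and so does the condition on
labels in (R3). Consider (R4), with label $\Gamma$. The innermost letter gets
the label $\rho(\Gamma)$, and labels below $\Gamma$ become labels below
$\rho(\Gamma)$. If the entries of $\Gamma$ are standard, each $\Gamma$-letter
keeps its label, and the counting condition is part of our formula. Otherwise
the relaxed $\Gamma$-letters get labels $\prec\rho(\Gamma)$, the others get
$\rho(\Gamma)$, and the counting condition holds by the choice of the
$z_{g,\ell}$. So (R4) applies to the images as well.

The assumption itself follows by induction on the size of the finitely many
nonstandard side terms $c$. The stems within $c^i_\nu$ have no heavy letters,
and the side terms of stems within $c$ are smaller in size than $c$. Hence
$c^i_k<\rho(c^i_\nu)\leq\rho(c)$ for the indices $k$ in use.

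Therefore $\rho$ preserves (\ref{eq:chain}). Send $x_k$ to $\rho(x_k^+)$, each
bound $s$ to $\rho(s^+)$, and each low member $t$ to $\rho(t)$. This is a
realisation of $S$ with the required properties.
\qed\end{proof}

\begin{theorem}
\label{thm:main}
Given a finite signature with a total precedence and statuses, a norm system and
a constraint, it is decidable whether the constraint is satisfiable by ground
terms.
\end{theorem}
\begin{proof}
Suppose the constraint has a solution in a model $M$ of PA. Let $S$ consist of
$0$ and the values of all subterms of the constraint. Declare $0$ and the values
of non-variable subterms composed. Let $\varphi$ record the truth values of the
Presburger subformulas, in terms of the norms of the free members.
Proposition~\ref{prop:transfer} gives a realisation. Applying it to the values
of the variables gives a standard solution.

Hence an unsatisfiable constraint has no solution in any model of PA. By the
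completeness theorem, PA proves the arithmetical sentence that expresses its
unsatisfiability. Conversely, a sentence provable in PA is true. So we search in
parallel for a solution and for such a proof. Exactly one search succeeds.
\qed\end{proof}

The proposition also shows that constraints cannot force superlinear growth.

\begin{corollary}
Suppose a constraint has solutions in which certain norms of its variables are
simultaneously arbitrarily large. Then, for all large $N$, it has a solution of
size $O(N)$ in which all these norms are $\Theta(N)$.
\end{corollary}
\begin{proof}
By compactness, some model of PA has a solution in which all these norms are
nonstandard. Include size among the norms and argue as above.
\qed\end{proof}

\section{Verifying term-acceptability}
We return to logic programs, so terms may now contain variables. Let $P$ be a
definite program and $\cal S$ a set of atomic queries. The {\em call set\/}
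consists of the atoms selected in derivations of these queries under the
left-to-right selection rule. A query {\em LD-terminates\/} if all its
derivations under this rule are finite.

We use the criterion of rigid term-acceptability~\cite{SD}, in the form
of~\cite[Theorems 1 and 2]{DS}. Let $R$ be a set of atoms that contains every
atom implied by $P$. Take a well-founded quasi-order on atoms that is {\em
rigid\/} on the call set, that is, each call is equivalent to all its instances.
Assume the following.
\begin{description}
\item[(D)] For each clause $H\leftarrow B_1,\ldots,B_n$, each $B_i$ whose
predicate is mutually recursive with that of $H$, and each substitution $\theta$
with $B_1\theta,\ldots,B_{i-1}\theta\in R$, the atom $H\theta$ is strictly
greater than $B_i\theta$.
\end{description}
Then all queries in $\cal S$ LD-terminate. The requirement on $R$ holds if $R$
is inductive:
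\begin{description}
\item[(I)] For each clause and each $\theta$, if
$B_1\theta,\ldots,B_n\theta\in R$, then $H\theta\in R$.
\end{description}

As in~\cite{SD}, rigidity is obtained by ignoring argument positions. A {\em
filter\/} lists, for each functor, the positions that are kept. Let $t^\circ$ be
the ground term obtained from $t$ by deleting the other arguments and replacing
the remaining variables by one new constant.

\begin{definition}
An {\em annotation\/} of $P$ consists of a filter; a total precedence, statuses
and a norm system on the filtered signature; and, for each predicate $p/n$,
\begin{itemize}
\item a constraint $\psi_p(X_1,\ldots,X_n)$;
\item a tuple $\kappa_p(X_1,\ldots,X_n)$, each component of which is a term or a
linear combination of norms with natural coefficients.
\end{itemize}
All tuples have the same length, and corresponding components are of the same
kind. An atom $p(\bar t)$ belongs to $R$ if $\psi_p(\bar t^\circ)$ holds. Atoms
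are compared lexicographically by $\kappa_p(\bar t^\circ)$, using the path order
on terms and the usual order on numbers.
\end{definition}

This quasi-order is well-founded. It is rigid on the call set if, in each call
to a predicate $p$, the filter deletes all variables from the arguments that
$\kappa_p$ uses. That property is the task of a separate mode or type analysis.

\begin{theorem}
\label{thm:lp}
It is decidable whether an annotation of a definite program satisfies (I) and
(D). If all parts of the annotation except the precedence are given, it is
decidable whether some precedence makes (I) and (D) true. When they hold and the
quasi-order is rigid on the call set, all queries in $\cal S$ LD-terminate.
\end{theorem}
\begin{proof}
Filter the clauses, keeping their variables. Then $(t\theta)^\circ$ is obtained
from the filtered term by substituting $(X\theta)^\circ$ for each variable $X$.
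These values range over all ground terms of the filtered signature. A
lexicographic comparison of tuples is a constraint. So (I) and (D) state that
finitely many constraints are valid. Apply Theorem~\ref{thm:main} to their
negations. There are finitely many precedences. The last claim is the criterion
quoted above.
\qed\end{proof}

\begin{example}
In Example~\ref{ex:mixed}, let the towers form a type, and take
$\kappa_p(Y)=(\#Y)$. Condition (D) for the clause is the unsatisfiability of
\[X<Y\ \wedge\ \ty(X)=\mathit{tower}\ \wedge\ \#Z<\#X\ \wedge\ \#Z\geq\#Y.\]
The procedure establishes this without being given the lemma about branches that
we used in the introduction.
$\hfill\Box$\end{example}

\section{Conclusion}
We have shown that the two ways of measuring terms compared in~\cite{SD} can be
used in a single decidable constraint language, when the order is a total
recursive path order and the norms are additive. Without types and norms,
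Theorem~\ref{thm:main} is the result of Comon~\cite{Comon} and of Jouannaud and
Okada~\cite{JO}. Without the order, the closest results are those on term
algebras with size constraints~\cite{ZSM,HR}. The Knuth-Bendix order~\cite{KV}
also mixes arithmetic with a lexicographic comparison. There, however, a single
weight is compared first, so each inequality bounds that weight linearly. Comon
and Nieuwenhuis~\cite{RTA89} asked about adding regular membership, among other
predicates, to path order constraints. We include regular types because the
norms depend on them. We know of no earlier decision procedure for path orders
together with arithmetic on norms.

Three restrictions cannot simply be dropped. For non-total precedences, path
order constraints alone are undecidable in general~\cite{RTA24}. With arbitrary
quantification over terms, Example~\ref{ex:product} defines multiplication.
Finally, suppose arbitrary natural coefficients were allowed in the matrices.
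Given pairs $(u_i,v_i)$ of words over the digits $1,2$, read in base $3$, take
unary functors $f_i$ and put $\|0\|=(0,0)$,
$\|f_i(t)\|_1=3^{|u_i|}\|t\|_1+u_i$ and $\|f_i(t)\|_2=3^{|v_i|}\|t\|_2+v_i$.
Then $X\neq0\wedge\|X\|_1=\|X\|_2$ is the familiar encoding of Post's
correspondence problem.

Our procedure is a proof search. It yields no complexity bound and is not meant
for implementation. It also checks interargument relations and measures rather
than inferring them. The frames and counting conditions of
Section~\ref{sec:decide} are a natural starting point for a direct algorithm.

\end{document}
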